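# HOW MANY ALTERNATIVES THE BAYES-INSPIRED INDIFFERENCE ZONE PROCEDURE CAN HANDLE: EXACT LIMITS IN THE NON-NORMAL SLIPPAGE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes-inspired Indifference Zone (BIZ) procedure is intended for selection problems with many alternatives. Toscano-Palmerin and Frazier (2015) proved its asymptotic validity for non-normal samples as the indifference-zone parameter $\delta$ tends to zero, with the number $k$ of alternatives fixed. We determine how fast $k$ may grow in the slippage configuration, with a common noise law of known variance and a target $P^*>1/e$. For two classes of noise, we find the exact limiting probability of correct selection as $\delta\to0$ and $k\to\infty$ at arbitrary rates. With the recommended elimination parameter and bounded, positively skewed, nonarithmetic noise, the limit is $P^*$ if and only if $\delta^3\log k\to0$, and it is zero if $\delta^3\log k\to\infty$. With the same parameter and power tails of index $p>2$, the critical quantity is $k\delta^{p-2}/(\log k)^p$. For bounded, positively skewed noise, validity over the whole preference zone requires $\delta^2\log k\to0$, whatever the elimination parameter.

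## 1 INTRODUCTION

Simulation is often used to choose one design out of thousands, such as a staffing plan for a call center. The outputs being compared, such as costs and waiting times, are usually skewed and sometimes heavy-tailed. A selection procedure for these problems must cope with many alternatives and with non-normality at once.

In the indifference-zone (IZ) formulation of Bechhofer (1954), the best alternative must be selected with probability at least $P^*$ whenever its mean exceeds the others by at least $\delta$. Many sequential procedures obtain this guarantee from Bonferroni's inequality and become conservative as $k$ grows. The $P_B^*$ procedure of Bechhofer, Kiefer and Sobel (1968) avoids that inequality. So does the BIZ procedure of Frazier (2014), which adds elimination. For normal samples with a common known variance, BIZ meets the guarantee for every $k$ and $\delta$, with a nearly tight bound.

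For non-normal samples, Kim and Nelson (2006) justified sequential procedures by letting $\delta\to0$ with $k$ fixed. Toscano-Palmerin and Frazier (2015) did so for BIZ, assuming independent samples with known finite variances. Dong and Zhu (2017) compare this regime with large and moderate deviations regimes. Limits in $k$ have been studied for other procedures, by Jacobovic and Zuk (2017) for normal samples and by Li, Fan and Hong (2025) for upper confidence bound algorithms beyond sub-Gaussian samples. These results do not say whether BIZ tolerates non-normality when $k$ is large.

We answer this question with three limit formulas for the probability of correct selection (PCS). They concern the slippage configuration with i.i.d. noise $\xi$ of mean zero and variance one, and they hold as $\delta\to0$ and $k\to\infty$ in any manner. Let $P^*>1/e$ and $\gamma=\log(1/P^*)$. If $\xi$ is bounded and nonarithmetic with $\kappa=\mathbb E\xi^3>0$, then BIZ with its recommended elimination parameter has

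$$\mathrm{PCS}=P^*\exp\left(-\tfrac14\gamma\rho\kappa^2\,\delta^3\log k\right)+o(1),\tag{1}$$

where $\rho>0$ is the overshoot constant of $\xi$, defined in Section 2. Without elimination, the same noise gives

$$\mathrm{PCS}=\mathbb E\left[\Phi\left(Z-\kappa\delta\sqrt{\tfrac12\log k}\right)^{(1-P^*)/P^*}\right]+o(1),\tag{2}$$

where $Z$ is standard normal with distribution function $\Phi$. If instead $\mathbb P(\xi>z)\sim Mz^{-p}$ with $p>2$, and the left tail is $O(z^{-p})$, the recommended procedure has

$$\mathrm{PCS}=P^*\exp\left(-M\left(\gamma+2\log\tfrac1\gamma\right)\frac{k\delta^{p-2}}{(\log k)^p}\right)+o(1).\tag{3}$$

By (3), the theorem of Toscano-Palmerin and Frazier cannot be extended to any polynomial growth $k=\delta^{-\alpha}$ under its finite-variance assumption. By (1), even bounded samples do not make it uniform in $k$. The failures we exhibit are failures of the IZ guarantee. The matching validity statements are proved only for the slippage configuration.

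The denominator of the BIZ statistic is a partition function of the kind found in Derrida's random energy model. Its analysis by truncation and exponential tilting is known; see Ben Arous, Bogachev and Molchanov (2005) and Kabluchko (2011). Here we must also handle adaptive elimination and find the first time one term dominates the sum. We borrow a uniqueness argument from Loynes (1970). The constant $\rho$ is familiar from corrected diffusion approximations (Siegmund 1985).

Sections 2 and 3 describe the problem and the procedure. Section 4 proves (1) and (2), and Section 5 proves (3). Section 6 gives examples, and Section 7 concludes.

## 2 INDIFFERENCE-ZONE RANKING AND SELECTION

A sample from alternative $x\in\{1,\dots,k\}$ is $\mu_x$ plus an independent copy of $\xi$. The law of $\xi$ is fixed, with mean zero and variance one. The preference zone $\mathrm{PZ}(\delta)$ consists of the mean vectors whose largest entry exceeds all others by at least $\delta$. Unless stated otherwise, we use the *slippage configuration* $\mu_k=\delta$, $\mu_1=\dots=\mu_{k-1}=0$. We call the alternatives $x<k$ *rivals*.

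Fix $P^*\in(1/e,1)$, so that $\gamma\in(0,1)$. We call $\xi$ nonarithmetic if it is not supported on $d\mathbb Z$ for any $d>0$. For bounded $\xi$, let $-U$ be the first strictly negative partial sum of i.i.d. copies of $\xi$, and set $\rho=\mathbb EU^2/(2\mathbb EU)$.

Limits are taken along an arbitrary sequence with $\delta\to0$ and $k\to\infty$. Passing to subsequences, we may assume that quantities such as $\delta^3\log k$ converge in $[0,\infty]$. We write

$$K=\log k,\qquad y_0=K^{1/4},\qquad n_t=\lfloor t/\delta^2\rfloor,$$

and say that stage $n$ occurs at *time* $n\delta^2$. "Whp" means with probability tending to one, and $C$ denotes constants. We often use Ville's inequality: a nonnegative supermartingale started at $s$ ever reaches $\lambda$ with probability at most $s/\lambda$.

## 3 THE BAYES-INSPIRED IZ (BIZ) PROCEDURE

Let $Y_{nx}$ be the sum of the first $n$ samples from $x$, and let $q_{nx}(A)=e^{\delta Y_{nx}}/\sum_{y\in A}e^{\delta Y_{ny}}$. The elimination parameter is $c\in[0,c^*]$, where $c^*=1-(P^*)^{1/(k-1)}\sim\gamma/k$. The recommended value is $c^*$, and $c=0$ gives $P_B^*$.

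**Algorithm: BIZ with known common variance one.** Start with $A=\{1,\dots,k\}$, $P=P^*$ and $n=0$.

1. If $\max_{x\in A}q_{nx}(A)\ge P$, stop and select a maximizer.
2. While $\min_{x\in A}q_{nx}(A)\le c$, take a minimizer $x$, replace $P$ by $P/(1-q_{nx}(A))$, and remove $x$ from $A$.
3. Sample each member of $A$ once, increase $n$ by one, and return to step 1.

For the analysis, we run steps 2 and 3 forever. Let $A_n$ and $P_n\le1$ be the values after step 2 of stage $n$. The odds $a_n=(1-P_n)/P_n$ are nonincreasing. When $\varphi=\log\mathbb Ee^{\delta\xi}$ is finite, define

$$X_x(n)=\delta Y_{nx}-n\varphi,\qquad L_x(n)=e^{X_x(n)},\qquad S_n=\sum_{x\in A_n}L_x(n).$$

We call $L_x$ the *weight* of $x$. Each rival's weight is a mean-one martingale. Alternatives are removed in increasing order of weight, so

$$L_x(n)>cS_n\ \text{ if }x\in A_n,\qquad L_x(n)\le \frac{cS_n}{1-c}\ \text{ if $x$ is removed at stage }n.\tag{4}$$

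Step 2 does not change the ratio $\max_x q_{nx}(A)/P$. Hence BIZ stops, selecting the heaviest member of $A_n$, at the first $n$ such that

$$a_nL_x(n)\ge S_n-L_x(n)\quad\text{for some }x\in A_n.\tag{5}$$

Finally, let $R_n=\min_{y<k}\sum_{x\in A_n\setminus\{y,k\}}L_x(n)$. As a minimum of nonnegative supermartingales, $R$ is one too. Selecting a rival $x$ at stage $n$ requires $a_nL_x(n)\ge R_n$.

## 4 THE LIMITING PCS WHEN THE NOISE IS BOUNDED

### 4.1 Proof Outline

Take $c=c^*$. Almost all removals occur at times of order one, along a nearly deterministic boundary. The best alternative survives this phase with probability about $P^*$. Removed alternatives overshoot the boundary, so $a_n$ does not fall to zero. For very large $k$ it settles at $a=\gamma\rho\delta$.

Near time $2K$, the rivals' total weight drops below its expectation by a factor $\Phi(-w)$, where $w$ is a rescaled time. The probability that no rival has met (5) by then is about $\Phi(-w)^a$. The best alternative takes over at $w=b-Z$, where

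$$b=\kappa\delta\sqrt{K/2}$$

is a delay caused by skewness. Thus the PCS is about $P^*\,\mathbb E\Phi(Z-b)^a$. Without elimination, the factor $P^*$ is absent and $a=(1-P^*)/P^*$.

### 4.2 Preliminaries for the Proof of the Main Theorem

Let $X$ be a generic rival's walk and $L=e^X$. Let $Q$ be the law with density $L(n)$ on the first $n$ steps. Write $m$ and $v$ for the mean and variance of a step under $Q$, and $m'=\delta^2-\varphi$ for the mean of a step of $X_k$.

The first three lemmas are used again in Section 5. They allow the rivals' noise law, from which $\varphi$ is computed, to vary along the sequence, subject to the following condition.

**(D)** Each of $m$, $m'$ and $-\mathbb EX(1)$ is asymptotic to $\delta^2/2$. The steps of $X$ under $\mathbb P$ and $Q$, and those of $X_k$, have variance asymptotic to $\delta^2$ and $s$-th absolute moment $o(\delta^2)$, for some fixed $s>2$.

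Under (D), the Lyapunov and Donsker theorems apply. With $W$ a standard Brownian motion, $X(n_t)$ converges to $W(t)-t/2$. Both $X(n_t)$ under $Q$ and $X_k(n_t)$ converge to $W(t)+t/2$. Since $\mathbb EL(n_1)^{1/2}\to e^{-1/8}$, eventually

$$\mathbb P(L(n)\ge\lambda)\le\lambda^{-1/2}e^{-n\delta^2/9}\quad\text{for all }n\text{ and }\lambda>0.\tag{6}$$

For a path event $E$ determined by stage $n$, let $V$ be the total weight at stage $n$ of the rivals that satisfy $E$ and $X_x(n)\le z$. Then

$$\mathbb EV=(k-1)\,Q(E,\ X(n)\le z),\qquad \operatorname{Var}V\le e^z\,\mathbb EV.\tag{7}$$

**Lemma 1.** *There is a unique continuous function $B$ with $B=\log\gamma-\gamma F$, where $F$ is the distribution function of $\sigma=\inf\{t:W(t)-t/2\le B(t)\}$. It satisfies*

$$\mathbb E\sigma=\gamma+2\log(1/\gamma),\qquad \mathbb P\big(W(t)+t/2>B(t)\text{ for all }t\big)=P^*.$$

*If (D) holds and $c=c^*$, then, in probability and uniformly on bounded time intervals,*

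$$\log(cS_{n_t})\to B(t),\qquad |A_{n_t}|/k\to1-F(t),\qquad P_{n_t}\to P^*e^{\gamma F(t)}.$$

*Proof.* Work up to a fixed time $T$. Let $\sigma_x$ be the stage at which $x$ is removed, and put

$$G_n=\frac1k\sum_{x<k}L_x(n\wedge\sigma_x),\qquad D_n=\frac1k\sum_{x<k:\ \sigma_x\le n}L_x(\sigma_x).$$

Then $S_n/k=G_n-D_n+o_P(1)$ uniformly. The variables $L(n_T)$ are uniformly integrable, because they and their limit in law have mean one. Split $L_x(n)$ into the conditional expectations of $L_x(n_T)\wedge\lambda$ and of the remainder. Apply Doob's $L^2$ inequality to the first parts, which remain orthogonal after stopping, and Ville's inequality to the second parts. Letting $\lambda\to\infty$ gives $\max_n|G_n-1|\to0$ in probability.

Thus $S_n/k$ is nonincreasing up to $o_P(1)$. By (4), $D_n\le\gamma+o_P(1)$. Hence $\log(cS_n)$ stays whp in a fixed compact subset of $(-\infty,0)$. Also, the empirical law of the rivals' paths converges to the law of $W(t)-t/2$. Pass to a subsequence along which these statements hold almost surely.

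A rival removed during $(t,t+h]$ is above $\log(cS_{n_t})$ at time $t$, and falls to this level plus $o(1)$ by time $t+h$. For the limiting process, the probability of this tends to zero with $h$, uniformly in $t$ and in the level. So the removed fraction is asymptotically equicontinuous. By (4), so are $D$ and $S/k$.

Let $(F,f)$ be a uniform limit point of the removed fraction and of $S/k$. All but $o(k)$ rivals have largest step $o(1)$. By (4), their weights at removal are $\gamma f+o(1)$. Therefore $df=-\gamma f\,dF$, and $B=\log(\gamma f)$ equals $\log\gamma-\gamma F$. Each such removal multiplies $P$ by $1+(\gamma+o(1))/k$, which gives the limit of $P_n$.

The minimum of $W(r)-r/2-B(r)$ over $[0,t]$ has no atoms near zero. Indeed, over $[h,t]$ it is $W(h)$ plus an independent variable, and over $[0,h]$ it tends to $-\log\gamma>0$ as $h\to0$. It follows from (4) that $F$ is the distribution function of $\sigma$. A diagonal argument in $T$ gives a solution on $[0,\infty)$. Convergence will follow from uniqueness.

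For any solution, $F$ increases strictly and continuously to one. So $B(\sigma)$ is uniform on $[\log\gamma-\gamma,\log\gamma]$, and Wald's identity gives the stated $\mathbb E\sigma$. Following Loynes (1970), take two solutions $B_1,B_2$, with hitting times $\sigma^{1},\sigma^{2}$, and stop at $\sigma^{1}\wedge\sigma^{2}$. If the stopping level is one that $B_1$ reaches no earlier than $B_2$, the stopping time is $\sigma^{1}$. Otherwise it is $\sigma^{2}$. The law of the stopping level is therefore dominated by the uniform law, and so equals it. Wald's identity gives $\mathbb E(\sigma^{1}\wedge\sigma^{2})=\mathbb E\sigma^{1}=\mathbb E\sigma^{2}$. Hence $\sigma^1=\sigma^2$ and $B_1=B_2$.

Finally, $W(r)+r/2$ stays above $B$ up to time $t$ with probability

$$\mathbb E[e^{W(t)-t/2};\sigma>t]=1-\int_0^t\gamma e^{-\gamma F}dF=e^{-\gamma F(t)},$$

which tends to $P^*$. ∎

Next we bracket survival between events that depend only on an alternative's own path. Fix $T,\eta>0$.

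- If $c=c^*$, put $\pi=P^*$. Let $E^+$ require $X(n)>B(n\delta^2)-\eta$ for all $n\le n_T$, and let $E^0$ require $X(n)>B(n\delta^2)+\eta$ for all $n\le n_T$.
- If $kc\to0$, put $\pi=1$. Let $E^+$ be the sure event, and let $E^0$ require $X(n)>-T$ for all $n\le n_T$.

In both cases, let $E^-=E^0\cap\{X(n)>n\delta^2/4\text{ for all }n\ge n_T\}$. Write $E^\pm(n)$ for the event that the constraints of $E^\pm$ are met up to stage $n$. For the rest of this subsection, one of these two cases is assumed.

**Lemma 2.** *Assume (D) and let $\varepsilon>0$. If $T$ is large and then $\eta$ is small, the following hold eventually.*

*(a) For $X$ under $Q$, and for $X_k$, the probabilities of $E^+$, $E^0$ and $E^-$ are within $\varepsilon$ of $\pi$.*

*(b) Outside an event of probability $\varepsilon$, every member of $A_{n_T}$ satisfies $E^+$, and for all $n\le n_{3K}$ every alternative satisfying $E^-(n)$ belongs to $A_n$.*

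*(c) Whp no weight exceeds $k/\sqrt K$ up to time $K$.*

*Proof.* Kolmogorov's inequality on dyadic blocks bounds the probability of $E^0\setminus E^-$ by $C/T$. With Lemma 1 and Donsker's theorem, this gives (a).

Up to time $T$, (b) follows from (4) and Lemma 1, or from $\max_n cS_n\to0$ when $kc\to0$. Between times $T$ and $3K$, the rivals' total weight and $L_k(n)$ are each below $\frac12ke^{n\delta^2/4}$, except with probability $Ce^{-T/4}+o(1)$. This uses Ville's and Kolmogorov's inequalities respectively. Since $c/(1-c)\le1/k$, (4) gives (b).

For (c), a change of measure bounds the probability for the rivals by $\sqrt K\,Q(\max_{n\le n_K}X(n)>K-\frac12\log K)$. This is at most $C/\sqrt K$ by Kolmogorov's inequality, which also handles $X_k$. ∎

If the best alternative is never removed, its share of $S_n$ tends to one almost surely, so BIZ does stop. We use this without further comment.

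**Lemma 3.** *Assume (D), $c=c^*$ and $m-m'=O(\delta^2/\sqrt K)$. Then $\mathrm{PCS}\to P^*$. On the event of correct selection, the rivals receive at most $(\mathbb E\sigma+o_P(1))\,k/\delta^2$ samples in total.*

*Proof.* Fix $H>0$, and let $N=\lfloor(K+H\sqrt K)/m\rfloor$ and $\theta=\Phi(-H/\sqrt2)$. Under $Q$, the event $X(N)\le K-y_0$ has limiting probability $\theta$ and is asymptotically independent of $E^0$. For small $\varepsilon$, its intersection with $E^-$ therefore has probability at least $\theta/3$.

By (7) and Lemma 2(b), in which $\varepsilon$ is arbitrary, $R_N\ge\theta k/4$ whp. After a visit below $\theta k/8$, the supermartingale $R$ achieves this with probability at most $1/2$. So whp $R_n\ge\theta k/8$ for all $n\le N$.

A rival selected by stage $N$ thus needs weight at least $\theta k/(8a_n)$. Lemma 2(c) excludes this up to time $K$. Ville's inequality excludes it afterwards, because $a_{n_K}\to0$ in probability by Lemma 1.

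With limiting probability close to one when $H$ is large, $X_k(n)\ge K+\sqrt K$ for all $n\ge N$. The rivals' total weight is uniformly $O_P(k)$. So, up to events of small probability, the best is selected if it satisfies $E^-$. If it fails $E^+$, it is removed by time $T$, before BIZ stops. Lemma 2(a) now gives $\mathrm{PCS}\to P^*$.

Count samples in units of $k/\delta^2$. Up to time $T$, the count tends to $\int_0^T(1-F)\le\mathbb E\sigma$. Up to time $K$, $cS_n$ is whp bounded below. By (6), the count between times $T$ and $10K$ is then bounded by a variable of mean $Ce^{-T/9}+CKe^{-K/9}$. At time $10K$, whp $L_k\ge k^4$ and every rival weighs at most $k^2$. If the best is still present, no rival is. ∎

For the rest of Section 4, $\xi$ is bounded and $\kappa>0$. Expanding the cumulant generating function gives (D) and

$$m=\tfrac12\delta^2+O(\delta^3),\qquad v=\delta^2+O(\delta^3),\qquad m-m'=\tfrac12\kappa\delta^3+O(\delta^4).\tag{8}$$

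Fix a horizon $w^*$ with $1\le w^*=O(K^{1/6})$. For $-\log K\le w\le w^*$, let $n(w)$ be the positive solution of

$$nm-w\sqrt{nv}=K+\log\Phi(-w).$$

Then $n(w)=(K/m)(1+O(K^{-1/3}))$, and differentiation gives $\delta^2n'(w)\sim\sqrt{8K}$. Let $w_n$ be the inverse function, and let $N=\lfloor n(w^*)\rfloor$. Define

$$u_n=\begin{cases}1,&n<n(-\log K),\\ \Phi(-w_n),&n(-\log K)\le n\le N,\end{cases}\qquad r_n=K+\log u_n.$$

The sequence $u_n$ is nonincreasing and at least $\exp(-CK^{1/3})$. It changes by a factor $1+o(1)$ over a bounded time interval.

We use Cramér's theorem in the form of equation (1.1) of Chen, Fang and Shao (2013). A sum of $n$ i.i.d. bounded variables with mean zero and variance one is below $-w\sqrt n$ with probability $\Phi(-w)\big(1+O((1+w^3)/\sqrt n)\big)$, for $0\le w\le n^{1/6}/C$. The constants depend only on the bound. It follows that, for $0\le j\le n\le N$,

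$$Q(X(n-j)\le r_n+y)=(1+o(1))u_n\quad\text{uniformly for }j\delta^2+|y|\le2y_0,\tag{9}$$

$$Q(X(n-j)\le r_n+y)\le2u_n\exp\big(CK^{-1/3}(j\delta^2+y)\big)\quad\text{for all }y\ge0.\tag{10}$$

To verify these, note that when $u_n=1$, (9) follows from Chebyshev's inequality. The bound (10) is trivial when $u_n=1$ or $j\delta^2+y\ge K^{2/3}$. In the remaining cases, the standardized level differs from $-w_n$ by $O((j\delta^2+|y|)/\sqrt K)$. The slope of $\log\Phi$ there is $O(K^{1/6})$, and Cramér's relative error is $O(\delta)$.

**Lemma 4.** *Let $\varepsilon>0$. If $T$ is large and then $\eta$ is small, then eventually, for $E=E^\pm$, all $n\le N$ and all $|y|\le y_0$,*

$$(\pi-\varepsilon)u_n\le Q\Big(E,\ \max_{i\le n}X(i)\le r_n+y\Big)\le Q(E,\ X(n)\le r_n+y)\le(\pi+\varepsilon)u_n.$$

*Proof.* When $u_n=1$, use Lemma 2(a) and Kolmogorov's inequality. Suppose $u_n<1$.

For an event $E$ determined by stage $n_T$, condition on the path up to $n_T$. Since $X(n_T)$ has bounded exponential moments, (9) and (10) give $Q(E,\ X(n)\le r_n+y)=(Q(E)+o(1))u_n$. This applies to $E^+$ and to $E^-(n_T)$.

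Next suppose the first violation of $E^-$ occurs at a stage $i>n_T$ with $i\delta^2\in[l,l+1]$. Ville's inequality for the normalized process $e^{-X/4}$ bounds the probability of this by $Ce^{-l/40}$. Steps are $O(\delta)$, so $X(i)\ge0$. By (10), the conditional probability of $X(n)\le r_n+y$ is at most $3u_n\exp(CK^{-1/3}l)$. This also holds when $i>n$, since the bound then exceeds one. Summing over $l\ge T-1$ gives at most $Ce^{-T/50}u_n$.

It remains to show that the paths which exceed $r_n+y$ and end at or below it have probability $o(u_n)$. By (9), we may assume they end below $r_n+y-y_0$. Divide the stages into blocks of length $\lceil\delta^{-2}\rceil$, counted backwards from $n$, and suppose the first passage is in block $l$.

The walk starts that block at or below $r_n+y$. By (10), this has probability at most $3u_n\exp(CK^{-1/3}l)$. Independently, its later steps satisfy $X(n)-X(i)\le-y_0$ for some $i$ in the block. Reversing time and applying Ville's inequality to the normalized $e^{-X/2}$ bounds this probability by $Ce^{-y_0/2-l/9}$. The sum over $l$ is $o(u_n)$. ∎

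**Lemma 5.** *Let $\varepsilon>0$, with $T$ and $\eta$ as in Lemmas 2 and 4.*

*(a) Whp $R_n\ge(\pi-\varepsilon)ku_n$ for all $n\le N$.*

*(b) At each stage $n\in[n_T,N]$, with probability tending to one uniformly in $n$, the rivals satisfying $E^+$ weigh at most $(\pi+2\varepsilon)ku_n$ in total, and all rivals together weigh at most $2ku_n$.*

*Proof.* (a) This statement does not involve $T$ or $\eta$, so choose them for a much smaller tolerance $\varepsilon'$. Take $O(K)$ grid stages from $n_T$ to $N$, at most one time unit apart. At each, apply (7) with $E^-(n)$ and $z=r_n-y_0$. By Lemma 4 and Chebyshev's inequality, $V\ge(\pi-2\varepsilon')ku_n$ except with probability $O(e^{-y_0})$. Each term of $V$ is $o(ku_n)$. By Lemma 2(b), $R_n\ge(\pi-3\varepsilon')ku_n$ at all grid stages, except with probability $\varepsilon'+o(1)$.

If $R_n$ ever falls below $(\pi-\varepsilon)ku_n$, the supermartingale property makes this bound fail at the next grid stage with conditional probability at least $\varepsilon/2$. Such a fall therefore has probability at most $2\varepsilon'/\varepsilon+o(1)$. Let $\varepsilon'\to0$.

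(b) For rivals with $X_x(n)\le r_n-y_0$, use (7) with Lemma 4, or with (9). Those within $y_0$ of $r_n$ have expected total weight $o(ku_n)$, by (9). The probability that any rival is higher is at most

$$k\sum_{l\ge0}e^{-r_n-y_0-l}\,Q(X(n)\le r_n+y_0+l+1),$$

which tends to zero by (10). ∎

**Lemma 6.** *Let $|\log\lambda|\le y_0$, and let $\tau$ be the first $n$ with $L(n)>\lambda ku_n$. With $\varepsilon,T,\eta$ as above, eventually, for all $n\le N$,*

$$k\lambda\,\mathbb P(E^\pm(\tau),\ \tau\le n)=(\pi+O(\varepsilon))\log(1/u_n)+O(\varepsilon).$$

*Proof.* Steps are $O(\delta)$, so $L(\tau)=(1+o(1))\lambda ku_\tau$. The left side is therefore $(1+o(1))\mathbb E_Q[1/u_\tau;\ E^\pm(\tau),\ \tau\le n]$. We have $E^-\subset E^-(\tau)\subset E^+(\tau)$. The last event agrees with $E^+$ unless $\tau<n_T$, an event of vanishing $Q$-probability on which $u_\tau=1$. So it suffices to evaluate the expectation with $E=E^\pm$ in place of $E^\pm(\tau)$.

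Put $h_i=Q(E,\ \tau>i)$. Since $r_i$ is nonincreasing, Lemma 4 gives $|h_i/u_i-\pi|\le\varepsilon$. Summation by parts yields

$$\sum_{i=1}^n\frac{h_{i-1}-h_i}{u_i}=h_0-\frac{h_n}{u_n}+\sum_{i=0}^{n-1}\frac{h_i}{u_i}\left(\frac{u_i}{u_{i+1}}-1\right).$$

The claim follows because $u_i/u_{i+1}\to1$ uniformly. ∎

The last lemma supplies the extra factor $\delta$ in (1).

**Lemma 7.** *Let $c=c^*$, let $\xi$ be nonarithmetic, and suppose $K\ge\delta^{-2}$. Then $a_n=(1+o_P(1))\gamma\rho\delta$, uniformly in $n\ge n_K$.*

*Proof.* Let $q_x$ be the share of $x$ when it is removed, and let $O_x=(c-q_x)/(c\delta)$. Since $P^*=(1-c)^{k-1}$,

$$-\log P_n=(1+o(1))\,c\delta\sum_{x\notin A_n}O_x+O(|A_n|/k).$$

Let $t_1=20\log(1/\delta)\le K$. Up to time $t_1$, $\mathbb EL(n)^2\le\delta^{-40}$, while $k\ge e^{1/\delta^2}$. So whp $|G_n-1|\le\delta^4$ and $L_k(n)\le\delta^4k$ throughout this period, with $G$ as in Lemma 1. Consequently $B_n=\log(cS_n)$ is bounded, and $B_n\le B_i+\delta^3$ for $i\le n$.

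For a rival removed at such a stage $n$, the denominator of $q_x$ lies between $S_n$ and $e^{\delta^3}S_{n-1}$. Applying (4) at stage $n-1$ gives $0\le O_x\le C$. By (6), only $o_P(k\delta)$ alternatives remain at time $t_1$, so later removals contribute $o_P(\delta)$.

It thus suffices to show that $O_x$ averages to $\rho$ over the rivals removed by time $t_1$. By Lemma 1, we may neglect those removed outside a time interval $[t_0,T]$, with $t_0$ small and $T$ large.

*The boundary moves by $o_P(\delta)$ per stage.* By (4), a rival removed at stage $n$ has $|X(n)-B_n|\le C\delta$, and $X(n)\le X(i)+2\delta^3$ for all $i<n$. Keep the second condition only for the last $J$ values of $i$. Its probability is then at most $p_J+o(1)$, where

$$p_J=\mathbb P(\xi_1+\dots+\xi_j\le0\text{ for all }j\le J)\to0\quad\text{as }J\to\infty.$$

Given the last $J$ steps, the Berry–Esseen theorem bounds the probability of $|X(n)-z|\le C\delta$ by $O(\delta/\sqrt{t_0})$, for any fixed $z$. Apply Chebyshev's inequality to the number of rivals meeting both conditions. Then take a union bound over the $O(\delta^{-3})$ relevant pairs $(n,z)$ with $z\in\delta\mathbb Z$. Since $J$ is arbitrary, the largest fraction removed in one stage is $o_P(\delta)$. Hence, uniformly on $[t_0,T]$,

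$$B_n-B_{n-1}=o_P(\delta),\qquad O_x=(B_n-X_x(n))/\delta+o_P(1)\ \text{ if $x$ is removed at stage }n.$$

*The overshoots average to $\rho$.* Let $\nu_x$ be the first stage at which $(X_x(n)-B_n)/\delta\le H$, and let $d_x$ be this ratio at $\nu_x$. Whp $d_x\in[H-C,H]$. Let $\hat O_x$ be the overshoot below $-d_x$ of the partial sums of the subsequent noises of $x$. Set $\hat O_x=\rho$ if this passage takes more than $J$ steps, or if $d_x\notin[H-C,H]$.

The ladder height $U$ is nonarithmetic because $\xi$ is. By the renewal theorem, as $d\to\infty$ the mean overshoot below $-d$ tends to $\rho$, and the distances from $-d$ to the two adjacent ladder points have atomless limit laws (Asmussen 2003, Chapters V and VIII).

Given $\varepsilon$, choose $H$ and then $J$ large. The conditional mean of $\hat O_x$ at stage $\nu_x$ is then within $\varepsilon$ of $\rho$. Except with probability $\varepsilon$, the passage takes at most $J$ steps and both distances exceed a fixed positive number. In that case, the preceding display gives $O_x=\hat O_x+o_P(1)$.

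By Lemma 1, $\delta^2\nu_x$ and $\delta^2\nu_y$ converge to independent copies of $\sigma$ when $x\ne y$. So whp $|\nu_x-\nu_y|>J$, and the earlier of $\hat O_x,\hat O_y$ is known at the later of the two stages. Hence $|\mathbb E(\hat O_x-\rho)(\hat O_y-\rho)|\le C\varepsilon+o(1)$. Chebyshev's inequality completes the proof. ∎

### 4.3 The Main Result

**Theorem 1.** *Let $P^*\in(1/e,1)$, and let $\xi$ be bounded with mean zero, variance one and $\kappa=\mathbb E\xi^3>0$. In the slippage configuration, let $\delta\to0$ and $k\to\infty$ in any manner.*

*(a) If $kc\to0$, and in particular if $c=0$, then (2) holds.*

*(b) If $c=c^*$ and $\xi$ is nonarithmetic, then (1) holds.*

*Proof.* If $b$ is bounded, part (b) follows from (8) and Lemma 3. So in part (b) we assume $b\to\infty$, and Lemma 7 applies.

Put $a=(1-P^*)/P^*$ in part (a) and $a=\gamma\rho\delta$ in part (b). In both parts, $a_n/a\to1$ in probability, uniformly after time $K$. We prove that

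$$\mathrm{PCS}=\pi\,\mathbb E\,\Phi(Z-b)^a+o(1).\tag{11}$$

In part (a), this is (2). In part (b), it gives (1), because $\log\Phi(Z-b)\sim-b^2/2$ and $ab^2/2=\gamma\rho\kappa^2\delta^3K/4$.

Let $\bar n=\lfloor K/m\rfloor$ and $Z_k=(X_k(\bar n)-\bar nm')/\sqrt{\bar nv}$. This variable is asymptotically standard normal and independent of the path of $X_k$ up to time $T$. By Kolmogorov's inequality, $X_k(n)=nm'+\sqrt{\bar nv}\,(Z_k+o_P(1))$ uniformly for $n(-\log K)\le n\le N$. In that range $r_n=nm-w_n\sqrt{nv}$, so (8) gives

$$\frac{X_k(n)-r_n}{\sqrt{nv}}=w_n+Z_k-b\big(1+O(\delta+K^{-1/3})\big)+o_P(1).\tag{12}$$

At all earlier stages, whp $X_k(n)\le K-\sqrt K$, since $m'\le m$.

Fix a small $\varepsilon$, with $T$ and $\eta$ as in the lemmas. The pathwise statements below hold outside an event of probability $O(\varepsilon)$. By Lemmas 2(c) and 5(a), BIZ does not stop by time $K$.

*Case 1: $ab^2$ is bounded.* Then $b=O(K^{1/6})$ and $b(\delta+K^{-1/3})\to0$. Take $w^*=b+1/\varepsilon$ and $n^\pm=\lfloor n(b-Z_k\pm\varepsilon)\rfloor$. After stage $N$, the walk $X_k$ drops by only $O_P(1)$. Together with the estimates above, this gives

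$$L_k(n)=o(ku_n)\ \text{ for all }n\le n^-,\qquad X_k(n)\ge r_{n^+}+\varepsilon\sqrt K\ \text{ for all }n\ge n^+.\tag{13}$$

Define two events in the notation of Lemma 6:

- $\mathcal C^+$: for $\lambda=(\pi-2\varepsilon)/a$, some rival has $\tau\le n^+$ and satisfies $E^+(\tau)$.
- $\mathcal C^-$: for $\lambda=(\pi+3\varepsilon)/a$, some rival has $\tau\le n^-$ and satisfies $E^-(\tau)$.

Here $|\log\lambda|=O(\log K)$. The rivals' paths are independent of each other and of $X_k$, so Lemma 6 gives

$$\mathbb P(\mathcal C^\pm\text{ fails}\mid X_k)=\Phi(Z_k-b\mp\varepsilon)^a+O(\varepsilon).$$

Suppose $X_k$ satisfies $E^-$ and $\mathcal C^+$ fails. A rival selected by stage $n^+$ would satisfy $E^+$ and have weight at least $R_n/a_n$. By Lemma 5(a), it would cause $\mathcal C^+$. So no rival is selected by then, and the best belongs to $A_{n^+}$. By Lemma 5(b) and Ville's inequality, the rivals' total weight never exceeds $Kku_{n^+}$ after stage $n^+$. By (13), the best remains the heaviest alternative, and it is selected.

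Conversely, if $X_k$ fails $E^+$, the best is removed before BIZ stops. Suppose instead that $\mathcal C^-$ occurs, through rival $x$ at stage $\tau$. Then $\tau>n_K$ and $x\in A_\tau$, by Lemma 2. The other rivals in $A_\tau$ weigh at most $(\pi+2\varepsilon)ku_\tau$ in total. To justify this at a random stage, condition on the path of $x$, apply Lemma 5(b) to the other rivals, and sum over $x$. The expected number of rivals causing $\mathcal C^-$ is bounded, so the exceptional probability is $o(1)$.

Now (13) shows that (5) holds at stage $\tau$. Up to $n^-$, the best has share $o(1)$, by (13) and Lemma 5(a). So BIZ selects a rival.

Lemma 2(a) and the asymptotic independence of $Z_k$ therefore give, eventually,

$$\pi\,\mathbb E\Phi(Z-b-\varepsilon)^a-C\varepsilon\le\mathrm{PCS}\le\pi\,\mathbb E\Phi(Z-b+\varepsilon)^a+C\varepsilon.$$

Replacing $Z_k$ by $Z$ is justified uniformly because the integrands are monotone and bounded by one. Shifting $Z$ by $\varepsilon$ changes these expectations by at most $\varepsilon$. This proves (11).

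*Case 2: $ab^2\to\infty$.* Take $w^*=H/\sqrt a$ for a large constant $H$. Then $w^*=O(K^{1/6})$ and $w^*=o(b)$. By (12), the first half of (13) holds with $n^-=N$. The upper bound of Case 1 becomes

$$\mathrm{PCS}\le\Phi(-w^*)^a+C\varepsilon\le e^{-H^2/2}+C\varepsilon.$$

Thus both sides of (11) tend to zero. ∎

**Corollary 1.** *Let $P^*$ and $\xi$ be as in Theorem 1, and let $\delta\to0$ and $k\to\infty$. For any choice of $c\in[0,c^*]$, $\inf_{\mu\in\mathrm{PZ}(\delta)}\mathrm{PCS}(\mu)$ is at most the right side of (2). Hence BIZ can satisfy the IZ guarantee asymptotically only if $\delta^2\log k\to0$.*

*Proof.* By Theorem 1(a), we may assume $kc$ is bounded below. Put $k'=\lfloor k/K\rfloor$ alternatives in the slippage configuration, and give the others mean $-K^2/\delta$. The latter are removed at stage 1, which changes $P$ by a factor $1+o(1)$. What remains is BIZ on $k'$ alternatives, with $k'c\to0$ and $\log k'\sim K$. The proof of Theorem 1(a) applies, since it uses the threshold only through $a_n\to a$.

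The expectation in (2) is continuous and strictly decreasing in $b$. It equals $1/(1+a)=P^*$ at $b=0$ and tends to zero as $b\to\infty$. Both claims follow. ∎

## 5 THE LIMITING PCS WHEN THE NOISE HAS POWER TAILS

With power tails, failure comes much sooner and is caused by a single large sample.

**Theorem 2.** *Let $P^*\in(1/e,1)$ and $c=c^*$. Let $\xi$ have mean zero and variance one, with $\mathbb P(\xi>z)\sim Mz^{-p}$ and $\mathbb P(\xi<-z)=O(z^{-p})$, where $M>0$ and $p>2$. In the slippage configuration, (3) holds as $\delta\to0$ and $k\to\infty$ in any manner.*

*Proof.* Let $\Lambda=k\delta^{p-2}/K^p$. Call a rival's noise an *outlier* if $\delta\xi>K-\sqrt K$. This has probability $\beta\sim M\Lambda\delta^2/k$. In the *clean system*, the rivals' noises are conditioned not to be outliers, and $\varphi$ and $Q$ are defined from that law. We recover the true system by marking each rival sample independently with probability $\beta$ and replacing its noise by an outlier. The two runs agree until a marked sample is drawn.

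Whp the first outlier drawn has $\delta\xi>K+\sqrt K$. Suppose it is drawn at stage $n$ from a rival with $\delta Y_{n-1,x}$ bounded below, while $\delta Y_{nk}=O_P(1)$. The best then has $o(1/k)$ times that rival's weight. Either the best is removed or BIZ stops with a rival, so the outlier is fatal.

Write $\zeta=\delta\xi$. Integration by parts gives

$$\mathbb E[\zeta^3e^\zeta;\ 1<\zeta\le K-\sqrt K]\le C\Lambda\delta^2K^3e^{-\sqrt K}.\tag{14}$$

On $\zeta\le1$, the functions $e^\zeta$, $\zeta e^\zeta$ and $\zeta^2e^\zeta$ differ from their second-order Taylor polynomials by $O(|\zeta|^s)$, for a fixed $s\in(2,\min(p,3))$.

*Case 1: $\Lambda$ is bounded.* Every positive power of $\delta$ is then $o(1/K)$. The estimates above show that the clean system satisfies (D), with $\varphi$, $m$ and $m'$ all equal to $\delta^2/2+o(\delta^2/K)$. So Lemma 3 applies to it. A clean run that uses $j$ rival samples contains no mark with probability $(1-\beta)^j$. Hence

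$$\mathrm{PCS}\ge P^*e^{-M\Lambda\mathbb E\sigma}-o(1).$$

For the reverse inequality, fix $\varepsilon$ and a large $T$. By Lemmas 1 and 2(c), whp the clean run does not stop by time $T$, and $cS_n$ stays bounded below until then. During this period it takes $(k/\delta^2)\big(\int_0^T(1-F)+o_P(1)\big)$ rival samples. By (4), a mark among them is whp fatal. Correct selection also requires the best to survive to time $T$. By Lemma 2,

$$\mathrm{PCS}\le(P^*+2\varepsilon)\exp\Big(-M\Lambda\int_0^T(1-F)\Big)+o(1).$$

Let $T\to\infty$ and $\varepsilon\to0$, and insert the value of $\mathbb E\sigma$.

*Case 2: $\Lambda\to\infty$.* Fix $H$ and let $n^*=\lceil H/(k\beta)\rceil$. Then $(n^*-1)\delta^2\to0$, and (14) gives $(n^*-1)\varphi\to0$. So each clean walk is uniformly $o_P(1)$ before stage $n^*$. As in Lemma 1, $G_n\to1$ uniformly there, and thus $cS_n\le\gamma+o_P(1)$. By (4), all but $o_P(k)$ rivals remain, $cS_n$ is bounded below, and the best has share $o_P(1)$. A fatal outlier is drawn by stage $n^*$ with probability at least $1-e^{-H}-o(1)$, unless a rival has already been selected. Hence $\mathrm{PCS}\to0$. ∎

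## 6 EXAMPLES

The values below come from limit formulas. They are not simulation estimates or finite-sample bounds.

First, let $\xi$ be a standardized $\mathrm{Beta}(1,2)$ variable, so that $\kappa=2\sqrt2/5$. This noise is bounded and has a density. Nevertheless, the PCS of the recommended procedure tends to zero when $\delta^3\log k\to\infty$. For $c=0$ and $P^*=1/2$, formula (2) reduces to $\Phi(-\frac12\kappa\delta\sqrt{\log k})$.

Second, let $\xi$ be Student's $t$ with three degrees of freedom, scaled to variance one. Then $p=3$ and $M=2/(3\pi)$. For $P^*=0.9$ we have $\mathbb E\sigma\approx4.61$, and the main term of (3) is approximately $0.9\exp(-0.98\,k\delta/(\log k)^3)$. At $\delta=0.1$ and $k=10^4$, this is about $0.26$.

Third, the common-variance assumption cannot simply be dropped, even for normal samples. Give the best alternative variance one and each rival variance $k^{-2}$. With its recommended settings, the known-variance algorithm of Toscano-Palmerin and Frazier (2015) first takes one sample from each alternative. It multiplies the exponents $\delta Y_{1x}$ by $k$ divided by the sum of the variances, a factor asymptotic to $k$.

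If $k\delta\to h\in(0,\infty)$, the rivals' exponents tend to zero uniformly, while the exponent of the best tends in law to $hZ$. In the limit, the best is removed at once if $hZ<\log\gamma$. Hence $\limsup\mathrm{PCS}\le\Phi(h^{-1}\log(1/\gamma))$. For $P^*=0.9$, this is below $P^*$ when $h>1.76$.

## 7 CONCLUSION

For two classes of noise, we have found how many alternatives BIZ can handle in the slippage configuration with a common noise law and $P^*>1/e$, together with the limiting PCS across each transition. With the recommended elimination parameter, power tails cause failure at polynomial $k$. Positive skewness of bounded nonarithmetic noise causes failure when $\log k$ reaches order $\delta^{-3}$. Over the whole preference zone, bounded positively skewed noise requires $\log k=o(\delta^{-2})$. We have not shown that this last condition is sufficient.
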